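\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Price of Anarchy in Human-in-the-loop Congestion Games: A Short Proof, a Counterexample, and a One-Slot Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation platforms learn road conditions from the same drivers who congest the roads. For a parallel network model of this loop, Li and Duan state two main results: myopic routing has a price of anarchy (PoA) of at least $2$ as the discount factor $\rho$ tends to $1$, and their CHAR mechanism keeps the PoA below $\frac54$. We prove the first result in a few lines, with the stronger bound $\frac1{1-\rho}$ and for every monotone latency dynamics. The second result cannot be proved as stated, because it is false. For any number of stochastic paths, we give instances with linear dynamics and $\rho$ near $1$ on which every incentive compatible informational mechanism loses a factor of nearly $\frac43$ or more. We then prove a restricted replacement. Consider one time slot with a known mass of divisible users, and exchangeable stochastic paths whose mean cost when empty is at most that of the safe path. There, a private recommendation rule attains the best possible worst-case ratio, which we determine exactly and which is at most $\frac87$.
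\end{abstract}

\section{Introduction}\label{sec:intro}
A driver who follows a navigation platform affects later drivers in two ways. Her report improves their information, and her car lengthens their trips. She has no reason to care about either effect. Li and Duan \cite{source,isit} model this situation on a network with one safe path and $M$ stochastic paths. They state a lower bound on the price of anarchy (PoA) of myopic routing \cite[Theorem~1]{source}. They also state that their combined hiding and probabilistic recommendation (CHAR) mechanism has an optimal PoA below $\frac54$ \cite[Theorem~2]{source}.

The proof of the lower bound in \cite{source} follows a linear latency recursion and estimates how long a cleared path takes to congest again. The simplest related argument that we know is an earlier one by the same authors \cite{aaai}, extended in \cite{followup}. It gives the bound $\frac1{1-\rho}$ in a model with one user per slot, by letting the planner pay once for exploration and then travel almost for free. We borrow this idea. All of these arguments, however, rely on linear dynamics and on tuned hazard parameters.

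On the mechanism side, private recommendations are known to reduce congestion \cite{das,tavafoghi}. In static games with affine costs, full disclosure already loses at most a factor $\frac43$ \cite{rt,bhaskar}. Closest to our positive result, \cite{cianfanelli,ambrogio} give conditions under which private recommendations reach the social optimum. They do not determine the worst-case loss when those conditions fail.

Two questions therefore remain. The first is \emph{how little of the model is needed to prove the lower bound}. The second is \emph{what an informational mechanism can actually guarantee}. Our contributions are as follows.
\begin{itemize}
\item \emph{A short proof of the lower bound:} We show $\PoA^{(m)}\ge\frac1{1-\rho}$ for every $M$ and every monotone dynamics, which implies \cite[Theorem~1]{source} in full. The proof changes two numbers in the instance. It computes no posterior and solves no recursion.
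\item \emph{A counterexample to the $\frac54$ guarantee:} We do not prove \cite[Theorem~2]{source}; we refute it. For every $M$, there are instances with linear dynamics and $\rho$ near $1$ on which no incentive compatible mechanism achieves $\frac54$.
\item \emph{A tight one-slot guarantee:} For a known mass of divisible users, and exchangeable stochastic paths that are on average no costlier than the safe path when empty, we find the optimal worst-case ratio in a single slot. It is at most $\frac87$. The mechanism attaining it is not CHAR.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:form} recall the model and the policies. Section~\ref{sec:poa} treats myopic routing, Section~\ref{sec:mech} treats mechanisms, and Section~\ref{sec:concl} concludes. The proofs are in the appendix and use no result of \cite{source}.

\section{System Model}\label{sec:model}
We use the model of \cite{source}.

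\subsection{Dynamic Congestion Model}
In slot $t\in\{0,1,\dots\}$, a number $N(t)\in[N_{\min},N_{\max}]$ of users arrive, where $N_{\min}>0$ and $\E[N(t)]=\bar N$. Of these, $n_i(t)$ take path $i\in\{0,\dots,M\}$. The safe path $0$ has fixed latency $\ell_0\geq0$. The latency of a stochastic path $i\ge1$ evolves as
\[
\ell_i(t+1)=f\big(\ell_i(t),n_i(t),\alpha_i(t)\big).
\]
Here $f\ge0$ is nondecreasing in each argument. The hidden hazard state $\alpha_i(t)$ equals $\alpha_L\in[0,1)$ or $\alpha_H\ge1$.

The users of \cite{source} are described as atomic, but its formulas use fractional loads. Theorems~\ref{thm:lower} and~\ref{thm:counter} below hold under both readings. Theorem~\ref{thm:slot} is for divisible users.

\subsection{Human-in-the-loop Learning Model}
For each stochastic path, the platform keeps an expected latency $L_i(t)\geq0$ and a belief $x_i(t)$ that the state is $\alpha_H$. A path used by $n>0$ users returns a hazard report with probability $q_H(n)$ or $q_L(n)$, according to its state. Bayes' rule then gives a posterior $x_i'$. An unused path has $x_i'=x_i(t)$. The platform sets $x_i(t+1)=x_i'$ and
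\begin{align}
L_i(t+1)={}&x_i'\,f\big(L_i(t),n_i(t),\alpha_H\big)\notag\\
&+(1-x_i')\,f\big(L_i(t),n_i(t),\alpha_L\big).\label{eq:update}
\end{align}

\section{Problem Formulations}\label{sec:form}

\subsection{Myopic and Socially Optimal Policies}
A user of path $i$ pays $c_i(t)=a_i(t)+n_i(t)$. The costs of the empty paths are
\[
a_0(t)=\ell_0,\qquad a_i(t)=L_i(t)+V\big(n_i(t-1)\big)\quad(i\ge1).
\]
The variance cost $V$ is finite, nonnegative and nonincreasing. The long-term cost of a policy is
\[
C=\E\sum_{t\ge0}\rho^t\sum_{i=0}^M n_i(t)c_i(t),\qquad 0<\rho<1.
\]
Under the myopic policy, with cost $C^{(m)}$, users see the platform's estimates and none can lower her current cost by switching paths. The social optimum $C^*$ is the infimum of $C$ over all policies.

As in \cite[Eq.~(14)]{source}, $\PoA^{(m)}$ is the supremum of $C^{(m)}/C^*$ over the initial state, the arrivals, $\alpha_H$, $\alpha_L$, $q_H$, $q_L$, $\ell_0$ and $V$. The quantities $M$, $\rho$ and $f$ stay fixed. Our costs average over $N(0)$. Conditioning on the worst $N(0)$, as \cite{source} does, can only raise the ratio.

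\subsection{Informational Mechanisms}
An informational mechanism sends signals to users and makes no payments. We may identify each signal with the path that its recipient then takes. This leads to the usual obedience constraints (see, e.g., \cite{ambrogio}).

\begin{definition}[Incentive compatibility]
A mechanism is Bayesian incentive compatible (BIC) if, for all $t$, $i$ and $j$,
\begin{equation}
\E\big[n_i(t)\big(c_i(t)-c_j(t)\big)\big]\le0.\label{eq:bic}
\end{equation}
For atomic users, $c_j(t)$ is replaced by $c_j(t)+1$.
\end{definition}

\section{Policy Comparison via PoA Analysis}\label{sec:poa}
Theorem~1 of \cite{source} states that
\begin{equation}
\PoA^{(m)}\ge\frac{2(1-\rho^\Psi)}{2-\rho-\rho^\Psi},\label{eq:old}
\end{equation}
where $\Psi$ is an explicit number of time slots, and concludes that the PoA exceeds $2$ in a limit with $\rho\to1$. The next theorem covers all values of $\Psi$ at once.

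\begin{theorem}\label{thm:lower}
Fix $M$, $\rho$, $f$ and any instance whose stochastic paths are unused before slot $0$. By changing only $\ell_0$ and $V(0)$, one can make $C^{(m)}/C^*$ exceed any number below $\frac1{1-\rho}$. Hence, for every $\Psi\ge0$,
\[
\PoA^{(m)}\ge\frac1{1-\rho}>\frac{2(1-\rho^\Psi)}{2-\rho-\rho^\Psi}.
\]
In particular, $\PoA^{(m)}>2$ whenever $\rho>\frac12$.
\end{theorem}

Appendix~\ref{app:lower} gives the proof. We make $V(0)$ slightly larger than the cost of a full safe path, so that no myopic user opens an unused path. The planner pays $V(0)$ once. For any fixed number of later slots, its cost does not depend on $\ell_0$, and so it is negligible when $\ell_0$ is large. This is why the speed at which congestion returns need not be estimated.

\begin{remark}
If $V$ must stay fixed, the construction of \cite{aaai} gives the same bound for $f=\alpha(\ell+n)$. Take $\alpha_L=0$, $x_i(0)=1/\alpha_H$, $q_H\equiv1$, $q_L\equiv0$ and $L_i(0)=\ell_0+N_{\max}+1$. By \eqref{eq:update}, unused paths keep this latency, so myopic users never enter them. The planner sends everyone to path $1$ in slot $0$. With probability $1-1/\alpha_H$, it finds $L_1(t)=0$ for all $t\ge1$ and stays there. Otherwise it returns to path $0$. As $\ell_0\to\infty$, the ratio of the two costs tends to $1/(1-\rho+\rho/\alpha_H)$, and we let $\alpha_H\to\infty$.
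\end{remark}

\section{Informational Mechanisms and Their Limits}\label{sec:mech}
Theorem~2 of \cite{source} states that CHAR is BIC, that its PoA equals
\begin{equation}
1+\frac1{2(M+1)\Big(1+\frac M{\bar N}V\big(\frac{\bar N(2M+1)}{2M(M+1)}\big)\Big)},\label{eq:claim}
\end{equation}
and that no informational mechanism does better. The value \eqref{eq:claim} is at most $\frac54$. We first refute this statement and then prove a restricted replacement.

\subsection{A Counterexample to the $\frac54$ Guarantee}
On the instances of Theorem~\ref{thm:lower}, constraint \eqref{eq:bic} and induction on $t$ already force zero exploration under every BIC mechanism. One might object that \cite{source} assumes users are willing to try the stochastic paths, and that its users may not know $t$. The next construction avoids both objections.

\begin{theorem}\label{thm:counter}
Fix $M\ge1$, $\eta\in(0,1)$ and any $V$. Let $\gamma=1-\eta/M$ and $1-\eta^2/M\le\rho<1$. Suppose that either
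\begin{enumerate}
\item[(i)] $f=\gamma(\ell+n)+\alpha$, with arbitrary hazard parameters and beliefs; or
\item[(ii)] $f=\alpha(\ell+n)$, with $\alpha_L=\gamma$ and all $x_i(0)=0$.
\end{enumerate}
Then there are a constant demand, equal initial latencies and $\ell_0>V(0)$ for which every BIC mechanism has
\[
\frac C{C^*}\ge\frac4{3(1+\eta)}.
\]
The same holds if users best respond to arbitrary beliefs over the slots and the reachable states.
\end{theorem}

Appendix~\ref{app:counter} gives the proof. With $\eta=\frac1{20}$ the ratio is at least $\frac{80}{63}>\frac54$. Thus CHAR cannot both be BIC and meet \eqref{eq:claim}, whatever its parameters.

The instance is a dynamic form of Pigou's example \cite{pigou,rt}. Leftover traffic multiplies the long-run cost slope of a stochastic path by $\frac1{1-\gamma}$, so the safe path has almost constant cost by comparison. Users never take the safe path, while the planner gains by sending half of them there.

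The argument in \cite[Appendix~J]{source} misses this effect. Its Eq.~(33) minimizes the cost of one slot with the latencies held fixed, although the planner also controls future latencies. In addition, its Eq.~(34) omits the terms $n_i^2$, which changes the constant even in one slot.

\subsection{Virtual-Toll Mechanism Design and Analysis}
We now solve a version of this one-slot problem. Drop the index $t$, and let a known mass $N>0$ of divisible users arrive. The platform sees $\mathbf a=(a_0,\dots,a_M)$, while users know only its distribution. We assume that $a_1,\dots,a_M$ are exchangeable and that, for some $v\geq0$,
\begin{equation}
a_i\ge v,\qquad \E[a_i]\le a_0=\ell_0\qquad(i\ge1).\label{eq:assume}
\end{equation}
The social cost of a load vector $\mathbf n$ in the simplex $\Delta=\{\mathbf n\ge0:\sum_in_i=N\}$ is $c(\mathbf n)=\sum_in_i(a_i+n_i)$.

\begin{definition}[Virtual-toll mechanism]
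For $\tau\ge0$, let $\mathbf n^\tau$ minimize $c(\mathbf n)+\tau n_0$ over $\Delta$. Before seeing $\mathbf a$, the platform picks $\tau\in[0,N/M]$ with
\begin{equation}
\tau=\max\big\{0,\ \E[n_1^\tau-n_0^\tau]\big\}.\label{eq:fixed}
\end{equation}
After seeing $\mathbf a$, it privately recommends path $i$ to a uniformly random fraction $n_i^\tau/N$ of the users.
\end{definition}

No user pays $\tau$. It serves only to compute the recommendations.

\begin{theorem}\label{thm:slot}
In the one-slot setting above, with exchangeable stochastic paths satisfying \eqref{eq:assume}, let $K=(M+1)(1+Mv/N)$. The virtual-toll mechanism exists, is BIC, and satisfies
\begin{equation}
\frac{\E[c(\mathbf n^\tau)]}{\E[\min_\Delta c]}\le1+\frac1{4K-1}\le\frac87.\label{eq:slot}
\end{equation}
For all $M$, $N$ and $v$, there is such an instance on which every BIC mechanism has ratio at least $1+\frac1{4K-1}$.
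\end{theorem}

Appendix~\ref{app:slot} gives the proof. For constant demand and $V\equiv v$, the claimed value \eqref{eq:claim} is $1+\frac1{2K}$. In this restricted setting it is therefore achievable, but it is not optimal.

Suppose that demand is constant, that routing does not affect the process $\mathbf a(t)$, and that the assumptions hold in every slot. Then summing over slots gives the bound \eqref{eq:slot} for $C/C^*$. Theorem~\ref{thm:counter} shows that this conclusion can fail once routing affects future latencies.

\begin{remark}
The mean condition in \eqref{eq:assume} cannot be dropped for $M\geq2$. Let $\ell_0=0$ and $a_i\equiv N$ for $i\ge1$. Then $c_i-c_0\ge n_i$, so \eqref{eq:bic} puts everyone on the safe path, at cost $N^2$. Moving $\frac N{2(M+1)}$ users to each stochastic path saves $\frac{MN^2}{4(M+1)}$. The ratio is thus at least $\frac{4(M+1)}{3M+4}$, which exceeds $\frac87$ for $M\geq2$ and $\frac54$ for $M\ge5$.
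\end{remark}

\section{Conclusion}\label{sec:concl}
The inefficiency of myopic routing in the model of \cite{source} follows from the cost of opening an unobserved path, whatever the latency dynamics. The $\frac54$ guarantee stated there fails, because information cannot always make users avoid the congestion that they leave behind. A tight guarantee of at most $\frac87$ holds for one slot under the assumptions of Theorem~\ref{thm:slot}. We have not determined the best guarantee for linear dynamics, and we have not treated the linear path graphs of \cite{source}.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Set $V(0)=\ell_0+N_{\max}+1$, with $\ell_0$ large enough that $V$ remains monotone. A stochastic path unused in one slot then costs more than a full safe path in the next. By induction, myopic users always take path $0$, so
\[
C^{(m)}\ge\frac{\bar N\ell_0}{1-\rho}.
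\]

Fix $T\ge1$. Send everyone to path $1$ in slots $0,\dots,T-1$, and to path $0$ afterwards. By \eqref{eq:update}, $L_1(t)\le b_t$, where $b_0=L_1(0)$ and $b_{t+1}=f(b_t,N_{\max},\alpha_H)$. The number
\[
B=\max_{t<T}b_t+V(N_{\min})+2N_{\max}+1
\]
does not depend on $\ell_0$. Each user pays at most $B$ in slots $1,\dots,T-1$, and at most $\ell_0+B$ in every other slot. Hence
\[
\frac{C^{(m)}}{C^*}\ge\frac{\ell_0}{(1-\rho+\rho^T)\ell_0+B}.
\]
Letting $\ell_0\to\infty$ and then $T\to\infty$ gives $\frac1{1-\rho}$.

Finally, with $u=1-\rho^\Psi\in[0,1]$, the right side of \eqref{eq:old} equals $\frac{2u}{u+1-\rho}\le\frac2{2-\rho}<\frac1{1-\rho}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
Let $D=V(0)+\alpha_H/(1-\gamma)$. Take $N(t)\equiv N$, a multiple of $2M$ so large that $W=N/\eta$ satisfies $4(D+1)\le\eta W$. Note that $(1-\gamma)W=N/M$. Set
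\[
L_i(0)=\gamma W,\qquad \ell_0=W+D+2.
\]
For any routing and any $i\geq1$, define
\[
w_i(-1)=W,\qquad w_i(t)=\gamma w_i(t-1)+n_i(t).
\]
The difference $e_i(t)=L_i(t)-\gamma w_i(t-1)$ starts at $0$. By \eqref{eq:update}, $e_i(t+1)-\gamma e_i(t)$ lies in $[0,\alpha_H]$ in case~(i) and is $0$ in case~(ii). Thus $0\le e_i(t)\le\alpha_H/(1-\gamma)$, and
\begin{equation}
w_i(t)\le c_i(t)\le w_i(t)+D.\label{eq:sandwich}
\end{equation}

\emph{1) No user takes the safe path.}
Since $\gamma MW+N=MW$, induction gives $\sum_{i\ge1}w_i(t)\le MW$, with equality as long as path $0$ has not been used. So in every reachable state,
\[
\frac1M\sum_{i\ge1}c_i(t)\le W+D\le c_0(t)-2.
\]
A user of path $0$ therefore gains by moving to a uniformly random stochastic path. This holds whatever she believes, and even if her move adds $1$ to the load. Hence $n_0(t)=0$ almost surely for all $t$.

\emph{2) Cost of any mechanism.}
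Put $d_i(t)=w_i(t)-W$ for $i\ge1$. Then $\sum_id_i(t)=0$ and $n_i(t)=N/M+d_i(t)-\gamma d_i(t-1)$. By \eqref{eq:sandwich}, the cost of slot $t$ is at least
\begin{align*}
\sum_{i\ge1}n_i(t)w_i(t)&=NW+\|\mathbf d(t)\|^2-\gamma\,\mathbf d(t)\cdot\mathbf d(t-1)\\
&\ge NW+\tfrac12\|\mathbf d(t)\|^2-\tfrac12\|\mathbf d(t-1)\|^2.
\end{align*}
The vectors $\mathbf d(t)$ are bounded and $\mathbf d(-1)=\mathbf 0$. The last two terms therefore have discounted sum $\frac{1-\rho}2\sum_t\rho^t\|\mathbf d(t)\|^2\ge0$. Thus $(1-\rho)C\ge NW$.

\emph{3) Cost of the planner.}
In every slot, send $N/2$ users to path $0$ and $N/(2M)$ to each other path. Then $w_i(t)=\frac W2(1+\gamma^{t+1})$. By \eqref{eq:sandwich}, slot $t$ costs at most
\begin{align*}
&\frac N2\Big(W+D+2+\frac N2\Big)+\frac N2\Big(\frac W2(1+\gamma^{t+1})+D\Big)\\
&\qquad\le\frac{NW}4\big(3+2\eta+\gamma^{t+1}\big).
\end{align*}
Also, $(1-\rho)\sum_t\rho^t\gamma^{t+1}\le\frac{1-\rho}{1-\gamma}\le\eta$. Hence $(1-\rho)C^*\le\frac34(1+\eta)NW$, and the theorem follows.\hfill$\blacksquare$

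\section{Proof of Theorem~\ref{thm:slot}}\label{app:slot}
\emph{1) Existence.}
Put $\tau_0=\tau$ and $\tau_i=0$ for $i\ge1$. The vector $\mathbf n^\tau$ is the Euclidean projection of $\big(-(a_i+\tau_i)/2\big)_i$ onto $\Delta$. So it is unique and continuous in $\tau$, and $n_1^\tau,\dots,n_M^\tau$ are exchangeable. In particular $\E[n_1^\tau]\le N/M$. The right side of \eqref{eq:fixed} is thus a continuous map of $[0,N/M]$ to itself, and it has a fixed point. From now on write $\mathbf n=\mathbf n^\tau$ and $m_i=\E[n_i]$.

\emph{2) Incentive compatibility.}
Optimality of $\mathbf n$ gives
\begin{equation}
n_i>0\ \Longrightarrow\ a_i+2n_i+\tau_i\le a_j+2n_j+\tau_j\label{eq:kkt}
\end{equation}
for all $j$. Therefore, for $i\ne j$,
\begin{align*}
\E[n_i(c_i-c_j)]&\le\E[n_i(n_j-n_i+\tau_j-\tau_i)]\\
&=\Cov(n_i,n_j-n_i)\\
&\quad+m_i(m_j+\tau_j-m_i-\tau_i).
\end{align*}
The covariance is at most $0$. For $i,j\ge1$, this follows from the Cauchy--Schwarz inequality, as the two variances agree. If one index is $0$, it follows from $M\,\Cov(n_0,n_1)=\Cov(n_0,N-n_0)\le0$. By \eqref{eq:fixed}, the last term is also at most $0$, except possibly when $j=0$ and $\tau=0$.

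In that remaining case, \eqref{eq:kkt} gives $n_i(c_i-c_0)\le\frac12n_i(a_i-a_0)$. It also gives $(n_i-n_k)(a_i-a_k)\le0$ for all $i,k$. Chebyshev's sum inequality then yields
\[
\sum_{i=0}^Mn_i(c_i-c_0)\le\frac N{2(M+1)}\sum_{i=0}^M(a_i-a_0).
\]
The right side has nonpositive mean by \eqref{eq:assume}. On the left, the term $i=0$ vanishes and the other $M$ terms have equal means. Each of these means is therefore nonpositive.

\emph{3) Efficiency.}
If $\tau=0$, then $\mathbf n$ is optimal. Otherwise $\tau=m_1-m_0$, and we complete a square as in the standard proof of the $\frac43$ bound \cite{css}. Let $\mathbf n^*$ minimize $c$, and put $\mathbf z=\mathbf n^*-\mathbf n$. The function $c(\mathbf n)+\tau n_0$ has Hessian $2I$ and is minimized over $\Delta$ at $\mathbf n$. Since $\sum_iz_i=0$, we get
\begin{align*}
c(\mathbf n)-c(\mathbf n^*)&\le\tau z_0-\|\mathbf z\|^2\\
&\le\tau z_0-\frac{M+1}Mz_0^2\le\frac{M\tau^2}{4(M+1)}.
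\end{align*}
By \eqref{eq:assume}, all $a_i\ge v$, including $a_0$. Using $m_1\le N$,
\[
\E[c(\mathbf n)]\ge Nv+Mm_1^2=Nv+(N-m_0)m_1\ge N(v+\tau).
\]
The function $\tau^2/(v+\tau)$ is increasing and $\tau\le N/M$, so
\[
1-\frac{\E[c(\mathbf n^*)]}{\E[c(\mathbf n)]}\le\frac{M\tau^2}{4(M+1)N(v+\tau)}\le\frac1{4K}.
\]
Together with $K\ge2$, this gives \eqref{eq:slot}.

\emph{4) Tightness.}
As in \cite[Appendix~J]{source}, take $a_i\equiv v$ for $i\ge1$ and $\ell_0=v+N/M$. Then
\[
c_0-\frac1M\sum_{i\ge1}c_i=\frac{M+1}Mn_0,
\]
so \eqref{eq:bic} forces $n_0=0$ almost surely. Every BIC mechanism thus costs at least $N(v+N/M)$, the cost of the even split over the stochastic paths. Setting $n_0=\frac N{2(M+1)}$ and splitting the rest evenly saves $\frac{N^2}{4M(M+1)}$, which is a fraction $\frac1{4K}$ of that cost.\hfill$\blacksquare$

\end{document}
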